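# The Price of Nearest-Neighbor Switching in Pools of Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that must cooperate with new users can store best responses to some training types, infer the user's type, and play the response of the nearest training type. We ask how many responses it must store when the training types are placed optimally. For types in $d$ dimensions and regret $\delta$, a uniform cover has size $\delta^{-d}$. Classical convex approximation gives $\delta^{-d/2}$ for smooth families if the selection rule is unrestricted. We show that nearest-neighbor selection has a third exponent, $(3/4+o(1))d$. Every smooth parametric MDP admits a pool of size $O(\delta^{-3d/4})$, whatever its number of states and actions. Some three-state instances require $\Omega(\delta^{-3d/4+\sqrt{3d/2}})$ entries, even if the stored policies, their positions and a Mahalanobis metric are all optimized. The polynomial gap to unrestricted selection appears in every dimension $d\ge4$.

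## 1 Introduction

Assistive agents meet users who differ in their preferences and behavior. A simple way to prepare is to solve the cooperation problem offline for several kinds of user and look up a solution after deployment. Every stored policy has to be trained and checked, so the size of this library matters.

Ghosh, Tschiatschek, Mahdavi and Singla [1] analyze such a method, called AdaptPool. It stores a best response for each type in a set $\Theta^{\rm train}$ and executes the response of the training type nearest to the inferred type. Their guarantee takes $\Theta^{\rm train}$ to be a fine cover of the type space. This seems wasteful, since a best response can remain good across a long, thin region of types. However, the nearest-neighbor rule does not let the designer draw those regions. They are the Voronoi cells of the training types.

We study how much can be saved by placing the training types well, and how much is lost by keeping the nearest-neighbor rule. The earlier guarantees that we know for this rule use covers or grids (see Section 6). Our contributions are as follows.

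- We construct training sets of size $O(\delta^{-3d/4})$ for AdaptPool with its selection rule unchanged. The main tool is a construction of ordinary Euclidean Voronoi diagrams whose cells follow a prescribed anisotropic field.
- We prove that the coefficient $3/4$ is optimal, and that learning a Mahalanobis metric does not improve it.
- We show that the rule costs at most a logarithmic factor in the worst-case rate for $d\le2$, which includes the experiments of [1], and a polynomial factor for $d\ge4$.

## 2 The Problem Setup

### 2.1 The model

We use the model of [1], with types in $\Theta=[-1,1]^d$. A user of type $\theta$ follows a policy $\pi^x_\theta$. The AI agent then faces a finite MDP $\mathcal M(\theta)=(S,A,T_\theta,R_\theta,\gamma,\mathcal D_0)$, where
$$T_\theta(s'\mid s,a)=\mathbb E_{a^x\sim\pi^x_\theta(\cdot\mid s)}\,T^{x,y}(s'\mid s,a,a^x)$$
and $T^{x,y}$ is the two-agent transition kernel.

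Policies are stationary, Markov and possibly randomized. Let $J_\theta(\pi)$ be the expected discounted reward, and put
$$V(\theta)=\max_\pi J_\theta(\pi),\qquad \mathrm{Reg}(\theta,\pi)=V(\theta)-J_\theta(\pi).$$
A maximizer $\pi^*_\theta$ is a *best response*.

An instance is **smooth** if, for every $\pi$, the gradient of $\theta\mapsto J_\theta(\pi)$ has norm at most $1$ and is $1$-Lipschitz. If both bounds are $L$ instead, replace $\delta$ by $\delta/L$ below.

We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. Positive constants $c,C$ depend only on $d$ and may change from line to line. The regret target $\delta$ is always sufficiently small in terms of $d$.

### 2.2 Regret of a pool

Given a finite set $\Theta^{\rm train}\subseteq\Theta$ and a query $\theta$, AdaptPool plays $\pi^*_p$ for a nearest $p\in\Theta^{\rm train}$. We call the set **$\delta$-accurate** if $\mathrm{Reg}(\theta,\pi^*_p)\le\delta$ for every $\theta\in\Theta$, every nearest $p$, and every best response $\pi^*_p$.

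If the training types are chosen without looking at the instance, covers are optimal.

**Theorem 1.** *The smallest set that is $\delta$-accurate for all smooth instances simultaneously has size between $c\delta^{-d}$ and $C\delta^{-d}$.*

The elementary proof is in Appendix A. From now on, the training types may depend on the instance.

## 3 Designing Small Pools

Three questions guide the analysis.

- **Q.1** How small can a $\delta$-accurate training set be made? (Theorem 2)
- **Q.2** Would other stored policies, or a learned metric, do much better? (Theorem 3)
- **Q.3** What could a different selection rule achieve? (Section 4.2)

### 3.1 Smoothness properties

Smoothness holds, up to scaling, when $R_\theta(s,a)$ and $\pi^x_\theta(\cdot\mid s)$ have bounded first and second derivatives in $\theta$, the latter measured in $\ell_1$. To see this, differentiate $J_\theta(\pi)=\mathcal D_0^\top(I-\gamma T^\pi_\theta)^{-1}R^\pi_\theta$ twice and use $\|(I-\gamma T_\theta^\pi)^{-1}\|_\infty\le(1-\gamma)^{-1}$. The resulting $L$ depends only on the derivative bounds, the reward range and $\gamma$. This covers linear rewards with a soft Bellman user, the setting of the experiments in [1].

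The condition is stronger than the continuity assumptions of [1], and some strengthening is necessary. With one state, actions forming a fine grid in $\Theta$, and $R_\theta(a)=2\sqrt d-|\theta-a|$, every selection rule needs $c\delta^{-d}$ policies. We assume no smoothness of $V$ or of the best response.

### 3.2 Guarantees

**Theorem 2.** *Every smooth instance has a $\delta$-accurate training set with*
$$|\Theta^{\rm train}|\le C\delta^{-3d/4}.$$
*It also has one of size at most $C\delta^{-1/2}$ if $d=1$, $C\delta^{-1}\log(1/\delta)$ if $d=2$, and $C\delta^{-(d-1)}$ if $d\ge3$.*

The lower bound applies to a larger class of methods. A **metric pool** consists of a positive definite quadratic form on $\mathbb R^d$, finitely many distinct *keys* in $\mathbb R^d$, and an arbitrary policy for each key. It plays the policy of a key nearest to the query under that form, with any tie-breaking rule.

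**Theorem 3.** *Let $q$ be an integer with $1\le q\le d/2$. For every small $\delta$ there is a smooth instance on which every metric pool with regret at most $\delta$ throughout $\Theta$ has at least $c\delta^{-e(d,q)}$ keys, where*
$$e(d,q)=\frac{2q+(d-2q+1)(3q+2)}{4(q+1)}.$$
*The instance has three states, at most $C\delta^{-d/2}$ actions, and rewards independent of $\theta$. Moreover,*
$$e(d,1)=\frac{5d-3}{8},\qquad \max_q e(d,q)\ge\frac{3d}{4}-\sqrt{\frac{3d}{2}}.$$

The proofs are in Appendices B and C. Note that $e(d,1)>d/2$ for all $d\ge4$.

Inference errors enter additively, because $\mathrm{Reg}(\cdot,\pi)$ is $2$-Lipschitz.

**Corollary 4.** *Suppose the inferred type satisfies $|\theta_t-\theta^{\rm test}|\le\epsilon''$. With a training set from Theorem 2, the policy that AdaptPool selects at time $t$ has regret at most $\delta+2\epsilon''$ for $\theta^{\rm test}$.*

## 4 Training Procedures

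Both procedures below rely on a convex function. Smoothness makes each $J_\theta(\pi)+|\theta|^2/2$ convex on $\Theta$. Let $U:\mathbb R^d\to\mathbb R$ be the supremum of their tangent planes, over all policies and all points of $\Theta$. Then $U$ is convex and $(1+\sqrt d)$-Lipschitz, and it equals $V+|\cdot|^2/2$ on $\Theta$.

If $\pi$ is a best response at $p$, then $g=p+\nabla J_p(\pi)$ belongs to $\partial U(p)$. For all $x\in\Theta$ and $g'\in\partial U(x)$,
$$\mathrm{Reg}(x,\pi)\le U(x)-U(p)-g\cdot(x-p)\le(g'-g)\cdot(x-p).\tag{1}$$

### 4.1 Training for nearest-neighbor selection

By (1), a cell only has to be thin in directions in which the subgradient varies. We record this variation at scale $\rho\approx\sqrt\delta$ by a convex body $K(x)$. On each small cube we place a rectangular lattice aligned with $K(x)$, with density about $\delta^{-d}\operatorname{vol}K(x)$. Convexity implies that the average volume of $K(x)$ is $O(\rho^{d/2})$. This gives the count $\delta^{-d}\delta^{d/4}$.

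The difficulty is joining the lattices. If a dense row of points simply stops, its last point acquires a thick Voronoi cell. We therefore add boundedly many slightly bent copies of each lattice, which pass through all nearby points of the neighboring lattices. Every point then lies in the interior of some bent lattice, and that lattice keeps its cell thin.

### 4.2 Training for weighted selection

For comparison, we record what the classical argument of Dudley [2] and Bronshtein and Ivanov [3] gives here. With each training type $p$, store $V(p)$ and the gradient $\nabla_p$ of $\theta\mapsto J_\theta(\pi^*_p)$ at $p$. At a query $x$, select the entry maximizing
$$V(p)+\nabla_p\cdot(x-p)-\tfrac12|x-p|^2.\tag{2}$$
This is a nearest-neighbor search among the shifted keys $p+\nabla_p$, with one additive weight per key.

**Proposition 5.** *Rule (2) achieves regret $\delta$ on every smooth instance with $C\delta^{-d/2}$ entries. Some smooth instances need $c\delta^{-d/2}$ policies under every selection rule.*

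The proof is in Appendix A. Together with Theorem 3, it shows that one additive weight per key changes the exponent from about $3d/4$ to $d/2$.

## 5 Hard Instances

The lower bound splits the type into a few coordinates $z$ and many coordinates $x$. Along a short path in $z$-space, the value function forces all cells to be very thin in $z$. The squared distance to the nearest key is then almost constant along the path. A high density of keys at one point of the path therefore persists along all of it.

At each point of the path, the instance demands high resolution in $x$ only inside narrow windows. As the path advances, the windows sweep through all positions. The keys must then be dense for every $x$.

A straight path gives the coefficient $5/8$. A path that winds around circles at many scales permits thinner cells, and gives coefficients approaching $3/4$.

## 6 Related Work

**Policy pools.** The guarantee of [1] needs a cover of size of order $\delta^{-2d}$ when the type affects transitions, and $\delta^{-d}$ when it affects only rewards. Ge et al. [4] cover most of a task distribution by balls in parameter space. Lutz et al. [5] and Engelen et al. [6] study the computational complexity of finding small portfolios, judged by their best member. These works do not determine the cost of nearest-neighbor selection.

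**Stored solutions in parametric optimization.** Pan et al. [7] use nearest-neighbor retrieval followed by gradient steps. For objectives that are strongly convex in the decision and Lipschitz in the parameter, their memory bounds have accuracy exponents $d/2$ and $d$, and the upper bound comes from a grid. Our hypotheses are different. The proof of Theorem 2 applies to any maximization over a fixed set whose objective is uniformly smooth in the parameter.

**Convex approximation and anisotropic diagrams.** The exponent $d/2$ is classical [2, 3]. Its cells form power diagrams [8]. Anisotropic meshing commonly changes the distance locally [9], or adds weights and shifts [10]. Lemma 8 uses a single unweighted Euclidean metric.

**Voronoi covers.** Heath and Kasif [11], Salzberg et al. [12] and Bishop [13] study how many sites are needed to reproduce a planar subdivision exactly. The idea that forced sites propagate across closely spaced boundaries occurs in this literature, and is the closest antecedent of our lower bound. Our path, with separate coordinates for different scales, resembles the helices used in snowflake embeddings [14].

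## 7 Conclusions

With optimal training types, the worst-case exponent of AdaptPool on smooth instances lies between $3d/4-\sqrt{3d/2}$ and $3d/4$. For large $d$, careful placement thus recovers half of the gap between a uniform cover and unrestricted selection.

Our results concern pool size for fixed $d$ as $\delta\to0$. The construction uses full knowledge of the model, and we claim no bound on its running time. The lower-order term of the exponent remains open, as does the existence of a polynomial gap for $d=3$.

## References

[1] A. Ghosh, S. Tschiatschek, H. Mahdavi, A. Singla. Towards deployment of robust AI agents for human-machine partnerships. arXiv:1910.02330, 2019.

[2] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[3] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

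[4] L. Ge, M. Lanier, A. Sarkar, B. Guresti, C. Zhang, Y. Vorobeychik. Learning policy committees for effective personalization in MDPs with diverse tasks. *ICML*, 2025.

[5] S. Lutz, D. Vos, M. T. J. Spaan, A. Lukina. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509, 2026.

[6] K. Engelen, S. Junges, G. A. Pérez, M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

[7] S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory–computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[8] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.*, 1987.

[9] G. D. Canas, S. J. Gortler. Orphan-free anisotropic Voronoi diagrams. arXiv:1102.3670, 2011.

[10] M. Budninskiy, B. Liu, F. de Goes, Y. Tong, P. Alliez, M. Desbrun. Optimal Voronoi tessellations with Hessian-based anisotropy. *ACM Trans. Graph.*, 2016.

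[11] D. Heath, S. Kasif. The complexity of finding minimal Voronoi covers with applications to machine learning. *Comput. Geom.*, 1993.

[12] S. Salzberg, A. Delcher, D. Heath, S. Kasif. Best-case results for nearest-neighbor learning. *IEEE TPAMI*, 1995.

[13] C. J. Bishop. Nonobtuse triangulations of PSLGs. *Discrete Comput. Geom.*, 2016.

[14] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[15] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[16] C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 1957.

[17] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

## A Proofs of Theorem 1 and Proposition 5

### A.1 Two tools

**Lemma 6.** *Let $\mathcal L$ be a finite set of affine functions with $|\ell(0)|,|\nabla\ell|\le C$. There is a constant $\mu>0$, depending only on $C$ and $d$, and a smooth three-state instance with action set $\mathcal L$ and type-independent rewards, such that*
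$$J_\theta(\pi)=\tfrac12+\mu\,\ell_\pi(\theta).$$
*Here $\ell_\pi\in\operatorname{conv}\mathcal L$ is the mean of the first action of $\pi$.*

*Proof.* Take $\gamma=1/2$, an initial state with reward $0$, and two absorbing states with rewards $1$ and $0$. The user picks one of the $2d$ signed coordinate vectors $u$ with probability $(1+u\cdot\theta/2)/(2d)$. Thus $\mathbb E[2du]=\theta$. From the initial state, the action pair $(\ell,u)$ leads to the rewarding state with probability $1/2+\mu\ell(2du)$, and otherwise to the other absorbing state. For small $\mu$ these are probabilities and the instance is smooth. Since $\ell$ is affine, the formula follows. ∎

**Lemma 7** (after [2, 3])**.** *Let $F$ be convex, and choose $g(x)\in\partial F(x)$ with $|g(x)|\le C$ for each $x\in\Theta$. For $0<\varepsilon\le1$, some $C'\varepsilon^{-d/2}$ of the corresponding tangent planes have maximum at least $F-\varepsilon$ on $\Theta$.*

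*Proof.* Take a maximal $2\sqrt\varepsilon$-separated subset of the bounded set $\{p+g(p):p\in\Theta\}$. For each $x$, some selected $p$ satisfies
$$F(x)-F(p)-g(p)\cdot(x-p)\le(g(x)-g(p))\cdot(x-p)\le\tfrac14|x+g(x)-p-g(p)|^2\le\varepsilon.\qquad∎$$

### A.2 Completing the proofs

*Proof of Theorem 1.* A $\delta/2$-cover is $\delta$-accurate because regret is $2$-Lipschitz. Conversely, suppose $\theta$ is at distance $r>0$ from a nearest training type $p$. Apply Lemma 6 to the two functions $0$ and $x\mapsto r^{-1}(\theta-p)\cdot(x-(p+\theta)/2)$. The best response at $p$ has regret $\mu r/2$ at $\theta$. So the training set must be a $2\delta/\mu$-cover. ∎

*Proof of Proposition 5.* Apply Lemma 7 to $U$, with $g(p)=p+\nabla_p$ and $\varepsilon=\delta$. Expression (2) is the tangent plane at $p$ minus $|x|^2/2$. The rule therefore selects the highest plane, and (1) bounds its regret by $\delta$.

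For the lower bound, apply Lemma 6 to tangent planes that approximate $|\theta|^2$ within $\delta$. We have $\ell_\pi\le|\cdot|^2$ everywhere, and regret at most $\delta$ at $\theta$ implies $|\theta|^2-\ell_\pi(\theta)\le C\delta$. This holds only on a set of diameter at most $C\sqrt\delta$. ∎

## B Proof of Theorem 2

We use three standard facts.

- If $\Sigma$ is the covariance of the uniform distribution on an origin-symmetric convex body $K$, then $\Sigma^{1/2}B\subseteq K\subseteq(d+1)\Sigma^{1/2}B$ [15].
- Every convex body $Z$ satisfies $\operatorname{vol}(Z-Z)\le\binom{2d}{d}\operatorname{vol}Z$ [16].
- A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [17].

### B.1 Voronoi cells of prescribed shape

**Lemma 8.** *There is $c_0=c_0(d)>0$ with the following property. Let $\sigma,\rho>0$, and let $K(x)$, $x\in\mathbb R^d$, be origin-symmetric convex bodies with*
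$$\sigma B\subseteq K(x)\subseteq B,\qquad K(y)\subseteq(1+|x-y|/\rho)K(x)\quad\text{for all }x,y.$$
*If $0<\varepsilon\le c_0\rho\sigma^2$, there is a nonempty, locally finite set $P\subset\mathbb R^d$ such that:*

*(i) if $p\in P$ is nearest to $x$, then $|u\cdot(x-p)|\le C\varepsilon$ for all $u\in K(x)$;*

*(ii) every bounded set $X$ satisfies $|P\cap X|\le C\varepsilon^{-d}\int_{X+\rho B}\operatorname{vol}K(x)\,dx$.*

*Proof.* Put $\eta=1/(8d)$. Tile $\mathbb R^d$ by cubes $Q$ of side $\omega=\kappa\rho$, where the small constant $\kappa=\kappa(d)$ is fixed in Step 2. Write $x_Q$ for the center of $Q$, and $3Q,5Q,\dots$ for its concentric dilates.

Let $\Sigma=\Sigma_Q$ be the covariance of $K(x_Q)$, with orthonormal eigenvectors $e_j$ and eigenvalues $\sigma_j^2$. Define
$$t_j=\varepsilon/\sigma_j,\qquad E=\varepsilon\Sigma^{-1/2},\qquad \Lambda_Q=\bigoplus_j\mathbb Z\,t_je_j.$$
Since $\sigma/(d+1)\le\sigma_j\le1$, the choice $c_0=\eta\kappa/(2(d+1)^2)$ gives
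$$\varepsilon\le t_j\le t_j^2/\varepsilon\le\eta\omega/2.\tag{3}$$

For each $k$, define a norm by
$$N_k(u)^2=u^\top(I+\Sigma/\sigma_k^2)^{-1}u=\sum_j\frac{t_j^2}{t_j^2+t_k^2}(u\cdot e_j)^2.$$
It satisfies
$$N_k(u)\le|u|,\qquad t_kN_k(u)\le|Eu|,\qquad N_k(u)\ge\frac{\varepsilon|u|}{2t_k}.\tag{4}$$

A *warp* for $Q$ is a map $v=\sum_kv_ke_k:\mathbb R^d\to\mathbb R^d$ that vanishes outside $3Q$ and satisfies
$$|v_k|\le t_k,\qquad |v_k(x)-v_k(y)|\le\eta N_k(x-y).$$
By (4), a warp is $\eta\sqrt d$-Lipschitz both in the norm $|\cdot|$ and in the norm $|E\,\cdot|$. In particular, $\mathrm{id}-v$ is a bijection. The *warped lattice* is $\Lambda_Q[v]=(\mathrm{id}-v)^{-1}(\Lambda_Q)$.

**Step 1: warped lattices have thin cells.** A point $p\in\Lambda_Q[v]$ has $2d$ lattice neighbors $p+u$, where
$$u=\pm t_je_j+\Delta,\qquad \Delta=v(p+u)-v(p).$$
The two Lipschitz bounds give $|u|\le2t_j$, $|Eu|\le2t_j^2$ and $|E\Delta|\le t_j^2/(4\sqrt d)$.

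Suppose $p+w$ is at least as close to $p$ as to each of these neighbors. Put $M=|E^{-1}w|$, and choose $j$ and the sign so that $\pm w\cdot e_j\ge t_jM/\sqrt d$. Then
$$2t_j^2\ge\tfrac12|u|^2\ge w\cdot u\ge\frac{t_j^2M}{\sqrt d}-M|E\Delta|\ge\frac{3t_j^2M}{4\sqrt d}.$$
Hence
$$|E^{-1}w|\le3\sqrt d.\tag{5}$$

**Step 2: a few warps cover a neighboring lattice.** Let $5Q'$ meet $Q$. We claim that $\Lambda_{Q'}\cap Q$ is covered by at most $(128d)^d$ warped lattices $\Lambda_Q[v]$. Primes denote the objects attached to $Q'$.

The bodies $K(x_Q)$ and $K(x_{Q'})$ contain each other up to a factor $1+C\kappa$. Their covariances thus agree up to a factor $(1+C\kappa)^{2d+2}$. For small $\kappa$ we obtain
$$-C\kappa\Sigma\preceq\Sigma'-\Sigma\preceq C\kappa\Sigma,\qquad \Sigma\preceq2\Sigma'.$$
The second relation gives $(I+\Sigma/\sigma_k^2)^{-1}\succeq\frac12(I+\Sigma'/\sigma_k^2)^{-1}$, and so
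$$N_k(u)\ge\tfrac12\min(1,t'_j/t_k)\,|u\cdot e'_j|\quad\text{for all }j,k.\tag{6}$$
The first gives
$$|(\sigma'_j)^2-\sigma_k^2|\,|e_k\cdot e'_j|=|e_k^\top(\Sigma'-\Sigma)e'_j|\le C\kappa\sigma_k\sigma'_j.$$
Consequently,
$$|e_k\cdot e'_j|\le C\kappa\,t'_j/t_k\quad\text{whenever }t'_j\le t_k/2.\tag{7}$$

Color each $y=\sum_jn_jt'_je'_j\in\Lambda_{Q'}\cap Q$ by two pieces of data: the residues $n_j\bmod 64d$, and, for each $k$, whether the fractional part $\{y\cdot e_k/t_k\}$ is below $1/2$. On one color class $Y$, define
$$v_k(y)=t_k\{y\cdot e_k/t_k\}.$$
Then $y-v(y)\in\Lambda_Q$.

Take $y,\tilde y\in Y$ and put $u=y-\tilde y$. The number $v_k(y)-v_k(\tilde y)$ is congruent to $u\cdot e_k$ modulo $t_k$ and has absolute value below $t_k/2$. Its absolute value is therefore at most $\min(t_k,|u\cdot e_k|)$. This minimum is at most $\eta N_k(u)$, as two cases show.

- Suppose $u\cdot e'_j\ne0$ for some $j$ with $t'_j>t_k/2$. Then $|u\cdot e'_j|\ge32d\,t_k$, and (6) gives $N_k(u)\ge8d\,t_k=t_k/\eta$.
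- Otherwise, (7) and (6) give $|u\cdot e_k|\le C\kappa N_k(u)$. We fix $\kappa$ so that $C\kappa\le\eta$, and also $5\sqrt d\,\kappa\le1$.

Set $v_k=0$ outside $3Q$. For $y\in Y$ and $x\notin3Q$, (3) and (4) give $\eta N_k(x-y)\ge\eta\varepsilon\omega/(2t_k)\ge t_k$. Thus $v_k$ is $\eta$-Lipschitz for $N_k$ wherever it has been defined. Extend it to $\mathbb R^d$ and truncate to $[0,t_k]$. The result is a warp with $Y\subseteq\Lambda_Q[v]$, which proves the claim.

**Step 3: taking the union.** Let $\mathcal W_Q$ consist of the warps from Step 2 for all $Q'$ such that $5Q'$ meets $Q$, including $Q'=Q$. Then $1\le|\mathcal W_Q|\le C$. Define
$$P=\bigcup_Q\ \bigcup_{v\in\mathcal W_Q}\big(\Lambda_Q[v]\cap5Q\big).$$

Every $p\in P$ belongs to $\Lambda_Q[v]\cap3Q$ for some $Q$ and some $v\in\mathcal W_Q$. Indeed, suppose $p\in\Lambda_{Q'}[v']\cap(5Q'\setminus3Q')$. Then $v'(p)=0$, so $p\in\Lambda_{Q'}$, and Step 2 applies to the cube $Q$ containing $p$.

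By (3), the $2d$ neighbors of $p$ in this warped lattice lie in $5Q$, and hence in $P$. So if $p$ is nearest to $x$, then (5) holds for $w=x-p$. Thus $|\Sigma_Q^{1/2}w|\le3\sqrt d\,\varepsilon$, and $|w|\le\omega$ by (3). It follows that $x\in5Q$ and $K(x)\subseteq2K(x_Q)\subseteq2(d+1)\Sigma_Q^{1/2}B$. This proves (i).

Finally, $\mathrm{id}-v$ injects $\Lambda_Q[v]\cap5Q$ into $\Lambda_Q\cap7Q$. The size of the latter set is at most
$$\frac{C\omega^d}{\prod_jt_j}\le C\varepsilon^{-d}\omega^d\operatorname{vol}K(x_Q)\le C\varepsilon^{-d}\int_Q\operatorname{vol}K(x)\,dx.$$
Summing over the cubes for which $5Q$ meets $X$ proves (ii). ∎

### B.2 Bodies from approximate subgradients

For a convex function $W$ with convex conjugate $W^*$, the usual approximate subdifferential is
$$\partial_\rho W(x)=\{g:\ W(x)-g\cdot x+W^*(g)\le\rho\}.$$

**Lemma 9.** *Let $W:\mathbb R^d\to\mathbb R$ be convex and $1/4$-Lipschitz, and let $0<\rho\le1/4$. The bodies*
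$$K(x)=\partial_\rho W(x)-\partial_\rho W(x)+\sqrt\rho\,B$$
*satisfy the hypotheses of Lemma 8 with $\sigma=\sqrt\rho$. Moreover, $\partial W(y)\subseteq\partial_\rho W(x)$ whenever $|x-y|\le\rho$, and*
$$\int_{[-2,2]^d}\operatorname{vol}K(x)\,dx\le C\rho^{d/2}.$$

*Proof.* The expression defining $\partial_\rho W(x)$ is finite only if $|g|\le1/4$, so $K(x)\subseteq B$. Where finite, it is $1/2$-Lipschitz in $x$. It is also convex in $g$ and vanishes for $g\in\partial W(x)$. This gives the inclusion for $\partial W(y)$. It also gives, for any $g_0\in\partial W(x)$,
$$\partial_\rho W(y)\subseteq\partial_{\rho+|x-y|}W(x)\subseteq g_0+(1+|x-y|/\rho)\big(\partial_\rho W(x)-g_0\big).$$
Taking differences yields the required comparison of $K(y)$ with $K(x)$.

Put $Z(x)=x+\partial_\rho W(x)+\frac12\sqrt\rho\,B$, so that $K(x)=Z(x)-Z(x)$. If $g\in\partial_\rho W(x)$ and $g'\in\partial_\rho W(y)$, adding the two approximate subgradient inequalities gives $(g-g')\cdot(x-y)\ge-2\rho$. Hence, if $Z(x)$ meets $Z(y)$,
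$$|x-y|^2\le2\rho+\sqrt\rho\,|x-y|,$$
and so $|x-y|\le2\sqrt\rho$.

A fixed point therefore belongs to $Z(x)$ only for a set of $x$ of measure at most $C\rho^{d/2}$. For $x\in[-2,2]^d$, all the sets $Z(x)$ lie in $[-3,3]^d$. Fubini's theorem gives $\int_{[-2,2]^d}\operatorname{vol}Z(x)\,dx\le C\rho^{d/2}$, and the Rogers–Shephard inequality finishes the proof. ∎

### B.3 Assembling the main bound

Let $G=4(2+\sqrt d)$ and $W=(U+\operatorname{dist}(\cdot,\Theta))/G$. Then $W$ is $1/4$-Lipschitz, and $\partial U(x)/G\subseteq\partial W(x)$ for $x\in\Theta$. Apply Lemmas 9 and 8 with small $\rho$ and $\varepsilon=c_0\rho^2$.

Let $P_0$ be the set of points of $P$ that are nearest to some point of $\Theta$. By (i), all distances to $P$ are $O(\varepsilon/\sqrt\rho)=O(\rho^{3/2})$. So (ii) gives
$$|P_0|\le C\varepsilon^{-d}\rho^{d/2}\le C\varepsilon^{-3d/4}.$$
Training types must lie in $\Theta$, so let $\Theta^{\rm train}$ be the Euclidean projection of $P_0$ onto $\Theta$. We check that (i) survives the projection.

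Fix $x\in\Theta$, and let $f=\operatorname{dist}(\cdot,P)^2$. All points considered below are within $O(\rho^{3/2})$ of $x$, so their bodies $K(\cdot)$ agree up to a factor $2$. If $p_y$ is nearest to such a point $y$, then
$$f(y+u)\le f(y)+2u\cdot(y-p_y)+|u|^2.$$
Applying this at both $x$ and $x+u$, and using (i), gives
$$|f(x+u)-f(x)|\le C'\varepsilon^2\quad\text{for all }u\in C\varepsilon K(x).\tag{8}$$

Let $\bar p$ be a training type nearest to $x$, and let it be the projection of $p\in P_0$. Projection does not increase distances to $x$, so $|x-\bar p|^2\le f(x)$.

We claim that $p-\bar p\in C\varepsilon K(x)$. Suppose $p\ne\bar p$, and let $\nu=(p-\bar p)/|p-\bar p|$. Both $0$ and $\nu$ are subgradients of $\operatorname{dist}(\cdot,\Theta)$ at $\bar p$, so $\nu/G\in K(\bar p)$. Choose $x_0\in\Theta$ to which $p$ is nearest. Since $|p-\bar p|\le|p-x_0|=O(\rho^{3/2})$, the point $x_0$ is within $O(\rho^{3/2})$ of $x$. Now $\nu\cdot(x_0-\bar p)\le0$, so (i) at $x_0$ gives
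$$|p-\bar p|\le\nu\cdot(p-x_0)\le C\varepsilon.$$
This proves the claim.

For $u\in\varepsilon K(x)$, (8) now yields
$$|x-\bar p|^2\le f(x)\le f(x-u+p-\bar p)+C\varepsilon^2\le|x-u-\bar p|^2+C\varepsilon^2.$$
Expanding the last square shows that $u'\cdot(x-\bar p)\le C\varepsilon$ for every $u'\in K(x)$.

By Lemma 9, $(g'-g)/G\in K(x)$ for all $g'\in\partial U(x)$ and $g\in\partial U(\bar p)$. So (1) bounds the regret by $C\varepsilon$. Choosing $\rho$ so that $C\varepsilon=\delta$ proves the main bound. ∎

### B.4 Low dimensions

Let $\Delta U$ be the distributional Laplacian of $U$. It is a nonnegative measure, with mass at most $C$ on $[-2,2]^d$ because $U$ is Lipschitz. We use the estimate
$$\operatorname{diam}\partial U\big(x+\tfrac R8B\big)\le CR^{1-d}\,\Delta U(x+RB).\tag{9}$$
To prove it, subtract a tangent plane so that $U\ge0=U(x)$. The mean $m(R)$ of $U$ on the sphere of radius $R$ about $x$ is convex in $R$. With the divergence theorem, this gives $m(R)\le Rm'_-(R)\le CR^{2-d}\Delta U(x+RB)$. Subharmonicity gives $U\le Cm(R)$ on $x+\frac R2B$. Convexity then bounds all subgradients on $x+\frac R8B$ by $Cm(R)/R$.

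For $x\in\Theta$, let $r(x)$ be the largest $r\in\{2^{-k}\sqrt\delta:k\ge0\}$ with $r\operatorname{diam}\partial U(x+rB)\le\delta$. Then $r(x)\ge c\delta$. For each $r$, select a maximal $r$-separated subset of $\{x:r(x)=r\}$, and take the union of these subsets. Every $x$ has a selected point within $r(x)$, so the union is $\delta$-accurate by (1).

The scale $r=\sqrt\delta$ contributes at most $C\delta^{-d/2}$ points. At any smaller scale, the maximality of $r(x)$ and (9) give $\Delta U(x+16rB)\ge c\delta r^{d-2}$ at each selected point. These balls have bounded overlap, so the scale contributes at most $Cr^{2-d}/\delta$ points. Summing over the dyadic scales between $c\delta$ and $\sqrt\delta$ gives the remaining bounds of Theorem 2. ∎

## C Proof of Theorem 3

Put $D=d-2q+1$. For a large integer $b$, define
$$n=b^q,\qquad \varepsilon=b^{-2q-2},\qquad \tau=b\varepsilon,\qquad r=\tau/8,\qquad h=b^{-(3q+2)/2}.$$
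These parameters satisfy
$$nh^2=\varepsilon,\qquad n\tau^2=h^2.\tag{10}$$
The quantities $nh$, $n\tau$ and $\tau/h$ tend to $0$ as $b\to\infty$.

### C.1 The path

Write $\mathbb R^{2q-1}$ as the product of $q-1$ planes and one line, with blocks indexed by superscripts. For $i=0,\dots,2n$, define
$$g_i^k=\big(\cos(i/b^k),\sin(i/b^k)\big)\quad(1\le k<q),\qquad g_i^q=i/b^q,\qquad z_i^k=\tau b^kg_i^k.$$
Then $|z_i-z_j|\le\sqrt q\,\tau|i-j|$ and $|z_i|\le Cn\tau$. Define affine functions
$$a_i(z)=\sum_{k=1}^q\Big(g_i^k\cdot z^k-\tfrac12\tau b^k|g_i^k|^2\Big).$$

**Lemma 10.** *If $i\ne j$ and $|z-z_j|\le r$, then $a_j(z)-a_i(z)\ge\varepsilon|i-j|/32$. In particular, the balls $\{|z-z_j|\le r\}$ are disjoint.*

*Proof.* Put $m=|i-j|$ and $\Xi=\sum_kb^k|g_i^k-g_j^k|^2$. Let $k\le q$ be the largest index with $b^{k-1}\le m$. Either $k=q$ or $m<b^k$, and in both cases $|g_i^k-g_j^k|\ge m/(2b^k)$. Hence $\Xi\ge m^2/(4b^k)\ge m/(4b)$.

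Next,
$$a_j(z)-a_i(z)=\tfrac12\tau\Xi+(g_j-g_i)\cdot(z-z_j).$$
The last term is at most
$$\frac{\tau b}{4}|g_j-g_i|^2+\frac{r^2}{\tau b}\le\frac{\tau\Xi}{4}+\frac{\varepsilon}{64}$$
in absolute value. So the difference is at least $\varepsilon m/16-\varepsilon/64\ge\varepsilon m/32$. ∎

### C.2 The instance

Let $H(w)=\varepsilon\chi(|w|/r)$, where $\chi(t)=t^2$ for $t\le1$ and $\chi(t)=2t-1$ for $t\ge1$. This function is convex and $16/b$-Lipschitz.

Let $\varphi$ be the $C^1$ function with $\varphi(0)=\varphi'(0)=0$ whose second derivative is $n-2$ within distance $h$ of $nh\mathbb Z$, and $-2$ elsewhere. It has period $nh$, and it satisfies $|\varphi'|\le nh$ and $0\le\varphi\le(nh)^2$.

For a set $I$ of $D$ coordinates, write $\theta=(z,x)$, where $x\in\mathbb R^D$ collects the coordinates in $I$. Define
$$F_I(z,x)=\max_{0\le i\le2n}\Big\{32(18\sqrt q+D)\,a_i(z)+H(z-z_i)+\sum_{l=1}^D\big(x_l^2+\varphi(x_l-ih)\big)\Big\}.$$
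Each summand is convex.

On the *slab* $\{|z-z_j|\le r\}$, the maximum is attained at $i=j$. Indeed, for $m=|i-j|\ge1$ we have $H(z-z_i)\le18\sqrt q\,\varepsilon m$ there. By (10), replacing $j$ by $i$ changes the last sum by at most $D\varepsilon m$. Lemma 10 offsets both changes.

Let $F=\sum_{|I|=D}F_I$. It is convex, and its values and subgradients on $\Theta$ are bounded by $C$. By Lemma 7, a set $\mathcal L$ of at most $C\varepsilon^{-d/2}$ tangent planes approximates $F$ within $\varepsilon/400$ on $\Theta$. Our instance is the one that Lemma 6 builds from $\mathcal L$.

Given $\delta$, take the largest $b$ with $\delta\le\mu\varepsilon/400$. Then $\varepsilon$ is within a constant factor of $\delta$.

### C.3 What an accurate pool must satisfy

Fix a metric pool with regret at most $\delta$.

**Second differences.** Let $\theta$ be interior to $\Theta$, let $p$ be any nearest key, and let $\pi$ be the policy of $p$. On the segment from $\theta$ to $p$, the key $p$ is the unique nearest key, except possibly at $\theta$. By accuracy and continuity, $F-\varepsilon/200\le\ell_\pi\le F$ on the part of this segment in $\Theta$. Every $\theta'$ in that part therefore satisfies
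$$F(\theta)+F(\theta')-2F\Big(\frac{\theta+\theta'}2\Big)\le\frac{\varepsilon}{100}.\tag{11}$$
Second differences of convex functions are nonnegative. So (11) also holds for each $F_I$ and, within a slab, for each summand of $F_I$.

**Coordinates adapted to the metric.** Complete squares in the pool's quadratic form, always choosing a remaining variable with the largest diagonal coefficient. After reordering the variables, the form becomes
$$\sum_km_k\Big(u_k+\sum_{l>k}c_{kl}u_l\Big)^2,\qquad m_1\ge\dots\ge m_d>0,\quad |c_{kl}|\le1.$$
Let $I$ consist of the first $D$ variables, and use its splitting $(z,x)$ from now on. A unit triangular matrix with entries bounded by $1$ has an inverse of norm at most $C$. So after rescaling the form by $C/m_D$, the squared length of a displacement $(w,y)\in\mathbb R^{2q-1}\times\mathbb R^D$ is
$$w^\top M_1w+(y-\Gamma w)^\top M_2(y-\Gamma w),\tag{12}$$
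where $0\preceq M_1\preceq C\,\mathrm{Id}$, $M_2\succeq\mathrm{Id}$ and $\|\Gamma\|\le C$.

For $x\in[-2/3,2/3]^D$, put $\theta_i(x)=(z_i,\,x+\Gamma z_i)$. For large $b$, these points lie in $[-3/4,3/4]^d$.

**Lemma 11.** *Let $\theta_i(x)+(w,y)$ be a key nearest to $\theta_i(x)$. Then $|w|<r$. If also $(x+\Gamma z_i)_l$ is within $3h/4$ of $ih+nh\mathbb Z$, then $|y_l|<h/4$.*

*Proof.* Take the largest $t\in(0,1]$ with $|tw|\le r$ and $\|ty\|_\infty\le1/4$. The segment from $\theta_i(x)$ to $\theta_i(x)+t(w,y)$ lies in $\Theta$ and in slab $i$.

If $|tw|=r$, the summand $H$ has second difference $\varepsilon/2$ on this segment. If $|ty_l|=1/4$ for some $l$, the summand in $x_l$ has second difference at least $1/32-2(nh)^2$. Both contradict (11). Hence $t=1$ and $|w|<r$.

Under the additional hypothesis, suppose $|y_l|\ge h/4$. Stop the segment when coordinate $l$ has moved by $h/4$. On this range, the summand in $x_l$ has second derivative $n$. Its second difference is therefore $n(h/4)^2/4=\varepsilon/64$, which contradicts (11). ∎

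### C.4 Counting the keys

Let $f_i(x)$ be the squared distance, under (12), from $\theta_i(x)$ to the set of keys.

**The distance is almost constant along the path.** Move from $\theta_i(x)$ to $\theta_{i\pm1}(x)$, keeping a key nearest to $\theta_i(x)$ fixed. The vector $y-\Gamma w$ does not change. By Lemma 11, the new $w$ has length at most $C\tau$. So $|f_{i+1}(x)-f_i(x)|\le C\tau^2$, and (10) gives
$$|f_i(x)-f_j(x)|\le Ch^2\quad\text{for all }i,j\text{ and all }x\in[-2/3,2/3]^D.\tag{13}$$

**The keys are dense in every slab.** Fix $i$, a point $x\in[-1/2,1/2]^D$, and a coordinate $l$. Let $(w,y)$ be the displacement from $\theta_i(x)$ to a nearest key, and put $\bar y=y-\Gamma w$.

Let $v=\pm hM_2^{-1}\mathbf e_l$, where $\mathbf e_l$ is the $l$-th coordinate vector and the sign is that of $\bar y_l$. Then $|v|\le h$ and $v^\top M_2v\le h^2$. Using the same key at $\theta_i(x+v)$ gives
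$$f_i(x+v)\le f_i(x)-2h|\bar y_l|+h^2.\tag{14}$$

As $j$ runs from $0$ to $2n$, the number $(x+v+\Gamma z_j)_l-jh$ decreases at each step by between $h/2$ and $3h/2$, because $\tau/h$ is small. Its total decrease is at least $nh$. For some $j$ it is therefore within $3h/4$ of $nh\mathbb Z$.

For this $j$, let $(w',y')$ be the displacement from $\theta_j(x+v)$ to a nearest key. Lemma 11 gives $|(y'-\Gamma w')_l|\le h/4+Cr\le h/2$. Using that key at $\theta_j(x)$ gives
$$f_j(x)\le f_j(x+v)+2h^2.\tag{15}$$

Combining (13)–(15),
$$2h|\bar y_l|\le f_i(x)-f_i(x+v)+h^2\le f_j(x)-f_j(x+v)+Ch^2\le Ch^2.$$
This holds for every $l$. Since $|\Gamma w|\le Cr\le h$, we get $\|y\|_\infty\le Ch$.

**The total.** For each $i$, the $x$-coordinates of the keys in slab $i$ thus form a $Ch$-cover of a unit cube in $\mathbb R^D$. The slabs are disjoint, so the number of keys is at least
$$c\,n\,h^{-D}=c\,b^{\,q+D(3q+2)/2}=c\,\varepsilon^{-e(d,q)}\ge c'\delta^{-e(d,q)}.$$

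It remains to evaluate the exponent. Rearranging gives
$$e(d,q)=\frac{3d}4+\frac{13}4-\frac{3(q+1)}2-\frac{d+5}{4(q+1)},$$
so $e(d,1)=(5d-3)/8$. For $d\ge2$, let $\xi=\sqrt{d/6}$ and $q=\lceil\xi\rceil\le d/2$. Since $\xi\ge4/7$,
$$\frac{d+5}{4(q+1)}\le\frac{6\xi^2+5}{4(\xi+1)}\le\frac{3\xi}2+\frac14,\qquad \frac{3(q+1)}2\le\frac{3\xi}2+3.$$
Therefore $e(d,q)\ge3d/4-3\xi=3d/4-\sqrt{3d/2}$. ∎
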